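# THE FIXED POINT CONTENT OF KY FAN MINIMAX INEQUALITIES FOR BILINEAR SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real bilinear function on a simplex, Ky Fan's minimax inequality follows from linear programming. Its set-valued form, proved by Zhang and Li with Kakutani's theorem, says that some weakly maximal value is dominated by some diagonal value. We ask whether a fixed point argument is needed for bilinear mappings with $d$ criteria, ordered componentwise. Two such values, comparable up to an error $\varepsilon$, can be found in time polynomial in the data and $\log(1/\varepsilon)$ if $d\le2$. For every $d\ge3$ the problem is PPAD-complete. Of the two other principles behind the inequalities of Zhang and Li, one has the same threshold, while the other reduces to local search for all $d$. The underlying idea also gives a saddle point theorem for continuous convex-concave set-valued mappings with compact values in $\mathbb R^d$.

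**Key Words and Phrases:** Ky Fan minimax inequality, set-valued mapping, saddle point, fixed point theorem, PPAD.

**2020 Mathematics Subject Classification:** 49J35, 90C29, 47H10, 68Q17.

## 1. Introduction

Ky Fan's minimax inequality [6] is equivalent to Brouwer's fixed point theorem. For a bilinear function $f$ on a simplex, however, it needs no topology. If $x$ and $y$ are optimal strategies of the minimizer and the maximizer in the matrix game $f$, then $\max f(x,\cdot)\le f(y,y)$.

For vector-valued functions, Nieuwenhuis [17] and Tanaka [20] compared minimax values with maximin values. Li and Wang [13] and Luo [14] obtained inequalities of Ky Fan type. Set-valued versions were given by Zhang and Li [22, 23] and by Patriche [19].

Let $F$ be a set-valued mapping on $X_0\times X_0$ with values in a space ordered by a cone $S$, and put
$$N=\bigcup_{x\in X_0}\mathrm{Max_w}F(x,X_0),\qquad D=\bigcup_{x\in X_0}F(x,x).$$
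Under continuity, compactness and quasiconcavity assumptions, the vector inequalities of [23] rest on three statements.

- **(I)** $N\cap(D-S)\ne\emptyset$.
- **(II)** If every $F(x,X_0)$ meets $z+S$, then $D$ meets $z+S$.
- **(III)** If $D\subset z-S$, then $N$ meets $z-S$.

Statement (I) is equivalent to the conclusion of [23, Theorem 4.11], and it implies (III). Statements (II) and (III) are what the proofs of Theorems 4.8 and 4.5 there establish, one for each of the two scalarization functions. Theorems 4.1 and 4.4 use their variants with $\mathrm{int}\,S$.

The proof of (I) in [23] produces a point $x$ such that $F(x,x)$ meets $\mathrm{Max_w}F(x,X_0)$. For one bilinear criterion this point is a symmetric Nash equilibrium, which is PPAD-hard to find, although (I) is then a linear programming fact. This raises the question: *for bilinear mappings with $d$ criteria, which of (I)–(III) really require a fixed point theorem?*

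We make the question precise through the complexity of finding the asserted points, up to an error $\varepsilon$ given in binary, for $S=\mathbb R^d_+$. We prove the following.

- For $d\le2$, all three problems are solvable in polynomial time.
- For each fixed $d\ge3$, the problems for (I) and (II) are PPAD-complete. They remain solvable in time polynomial in the data and $1/\varepsilon$.
- Let $d$ be part of the input. The problem for (III) lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ and is solvable in time polynomial in the data and $1/\varepsilon$. The problem for (I) is PPAD-hard even for polynomially bounded $1/\varepsilon$.

These results cover the mappings $F=f+M$, with $f$ bilinear on a simplex and $M$ a polytope given by its vertices.

We know of no earlier work on this question. Hamel and Löhne [8] computed solutions of vector matrix games, but for a different solution concept. The closest results concern Nash equilibria of bimatrix games of fixed rank. Kannan and Theobald [11] gave an approximation scheme, Adsul et al. [1] solved rank one by bisection, and Mehta [15] proved hardness from rank three on. Our algorithms need no rank assumption. Our hardness proof has to deal with solutions that need not be equilibria.

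Three ideas are borrowed. Seeking a fixed point among the weights goes back to Negishi [16]. The simulation of a circuit by a linear program is taken from Mehta [15]. The approximation of $t^2$ by iterated tent maps is taken from Yarotsky [21]; see also [2].

Section 2 collects the tools. Section 3 proves a strengthening of (I) for convex-concave mappings, using Brouwer's theorem only in dimension $d-1$. Sections 4 and 5 give the upper and lower bounds.

## 2. Preliminaries

Let $X_0$ be a nonempty compact convex subset of a real Hausdorff topological vector space. Let $S\subset\mathbb R^d$ be a pointed closed convex cone, and fix $e\in\mathrm{int}\,S$. We write $v\le u$ for $u-v\in S$, and $|\cdot|$ for the Euclidean norm. The set of weights
$$B=\{p\in\mathbb R^d:\ p\cdot e=1,\ p\cdot s\ge0\ \ \forall s\in S\}$$
is compact and convex, of dimension $d-1$. The standard simplex of $\mathbb R^n$ is $\Delta_n$, and its vertices are $e^1,\dots,e^n$.

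**Definition 2.1.** For $A\subset\mathbb R^d$, let
$$\mathrm{Max}A=\{z\in A: A\cap(z+S)=\{z\}\},\qquad \mathrm{Max_w}A=\{z\in A: A\cap(z+\mathrm{int}\,S)=\emptyset\}.$$
The sets $\mathrm{Min}A$ and $\mathrm{Min_w}A$ are defined with $-S$ in place of $S$.

If $F$ is continuous with nonempty compact values, then $N$ and $D$ are compact, $N\subset\mathrm{Min}N+S$ and $D\subset\mathrm{Max}D-S$ [23, Lemmas 2.3–2.5]. Hence (I) holds exactly when $z_2\le z_1$ for some $z_1\in\mathrm{Max}D$ and $z_2\in\mathrm{Min}N$.

**Definition 2.2.** A mapping $F:X_0\to2^{\mathbb R^d}$ is *$S$-concave* if, for all $x_1,x_2\in X_0$ and $\lambda\in[0,1]$,
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(\lambda x_1+(1-\lambda)x_2)-S.$$
It is *$S$-convex* if, for all such $x_1,x_2,\lambda$,
$$F(\lambda x_1+(1-\lambda)x_2)\subset\lambda F(x_1)+(1-\lambda)F(x_2)-S.$$

**Theorem 2.3.** [5] *A continuous real function on $X_0\times X_0$, convex in the first variable and concave in the second, has a saddle point.*

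**Theorem 2.4.** [9] *Let $B'\subset\mathbb R^d$ be nonempty, compact and convex, and let $w:B'\to\mathbb R^d$ be continuous. Then some $p\in B'$ satisfies $(q-p)\cdot w(p)\ge0$ for all $q\in B'$.*

Theorem 2.3 is proved by convexity arguments. Theorem 2.4 is Brouwer's theorem on $B'$.

PPAD is the class of search problems reducible to finding approximate Brouwer fixed points [18]. PLS is the class of those reducible to finding a local maximum when objective and neighborhoods are computable in polynomial time. Their intersection is the class CLS associated with gradient descent [7]. All input numbers are rational and written in binary.

**Theorem 2.5.**

(i) [12] *Linear and convex quadratic programs can be solved exactly in polynomial time.*

(ii) [4, Section 2] *Consider a class of self-maps $\Psi$ of rational polytopes, computable in polynomial time and with Lipschitz constants of polynomial binary length. Finding $p$ with $|\Psi(p)-p|$ at most a given positive tolerance is in PPAD.*

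(iii) [15, Theorem 14] *It is PPAD-hard to find a fixed point of a map $G:[0,1]^2\to[0,1]^2$ given by a circuit built from rational constants, addition, multiplication by constants and $\max$.*

(iv) [3] *It is PPAD-hard to find a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$.*

We also need an effective form of Hoffman's error bound [10].

**Lemma 2.6.** *Let $C$ be an integer matrix with $P=\{y\in\Delta_n:Cy=0\}\ne\emptyset$. One can compute in polynomial time a positive integer $H$ such that every $y\in\Delta_n$ lies within $\ell_1$-distance $H\|Cy\|_\infty$ of $P$.*

*Proof.* Consider the polytope $\{(y,s):y\in\Delta_n,\ \|Cy\|_\infty\le s\le\max|C_{ij}|\}$. Cramer's rule gives an $H$ of polynomial length such that each vertex has $s=0$ or $s\ge2/H$. Write $(y,\|Cy\|_\infty)$ as a convex combination of vertices. Those with $s>0$ have total weight at most $H\|Cy\|_\infty/2$. Replacing their first components by a point of $P$ proves the claim. □

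## 3. Ky Fan minimax inequalities for convex-concave set-valued mappings

For $p\in B$, put $g_p(x,y)=\max\{p\cdot z:z\in F(x,y)\}$.

**Theorem 3.1.** *Let $F:X_0\times X_0\to2^{\mathbb R^d}$ satisfy:*

(i) *$F$ is continuous with nonempty compact values;*

(ii) *each $F(x,\cdot)$ is $S$-concave and each $F(\cdot,y)$ is $S$-convex.*

*Then there are $p\in B$, a saddle point $(x,y)$ of $g_p$, and values $v\in F(x,y)$ and $u\in F(y,y)$ such that*
$$p\cdot v=g_p(x,y)\qquad\text{and}\qquad v\le u.$$
*In particular, $v\in\mathrm{Max_w}F(x,X_0)$ and* (I) *holds.*

*Proof.* The function $g_p(x,y)$ is jointly continuous in $(p,x,y)$, convex in $x$ and concave in $y$. Let $R$ bound the norms of all values of $F$. Choose $p_0\in B$ and $c>0$ with $p_0\cdot s\ge c|s|$ on $S$. For $0<\eta<1$, let $B'=(1-\eta)B+\eta p_0$.

First, cover $B'$ by finitely many open balls of radius $\eta^2$ with centers $p_i\in B'$. Let $(\lambda_i)$ be a subordinate partition of unity, and let $(x_i,y_i)$ be a saddle point of $g_{p_i}$. Put $x(p)=\sum\lambda_i(p)x_i$ and $y(p)=\sum\lambda_i(p)y_i$. Since $|g_p-g_{p_i}|\le R|p-p_i|$, convexity and concavity give
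$$g_p(x(p),y')\le g_p(x',y(p))+2R\eta^2\qquad\forall x',y'\in X_0.\tag{1}$$

Second, let $a(p)$ and $b(p)$ be the unique maximizers of $p\cdot z-\eta^2|z|^2$ over $\mathrm{conv}\,F(x(p),y(p))$ and $\mathrm{conv}\,F(y(p),y(p))$, respectively. They depend continuously on $p$, and they maximize $p\cdot z$ over these sets up to $R^2\eta^2$. Taking $x'=y'=y(p)$ in (1), we get
$$p\cdot(b(p)-a(p))\ge-(2R+R^2)\eta^2.$$
By Theorem 2.4 with $w=b-a$, there is $p=p_\eta\in B'$ such that
$$q\cdot(b(p)-a(p))\ge-(2R+R^2)\eta^2\qquad\forall q\in B'.\tag{2}$$

Third, $S$-concavity applied to two equal points shows that each $F(x,y)-S$ is convex. So, for $p=p_\eta$, there are $v_\eta\in F(x(p),y(p))$ and $u_\eta\in F(y(p),y(p))$ with $v_\eta\ge a(p)$ and $u_\eta\ge b(p)$. Moreover,
$$c\eta\,|v_\eta-a(p)|\le p\cdot(v_\eta-a(p))\le R^2\eta^2.\tag{3}$$

Finally, let $\eta\to0$ along a subnet on which all these points converge, with limits $p,x,y,a,b,v,u$. The graph of $F$ is closed, so $v\in F(x,y)$ and $u\in F(y,y)$. By (1), $(x,y)$ is a saddle point of $g_p$. By (2) and (3), $v=a\le b\le u$. Also $p\cdot v=g_p(x,y)$, so $v$ maximizes $p\cdot z$ over $F(x,X_0)$ and is weakly maximal there. □

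**Remark 3.2.** If $F=f$ is single-valued, then also $v\in\mathrm{Min_w}f(X_0,y)$. Hence one element of $\mathrm{Min}N$ lies below both an element of $\mathrm{Max}D$ and an element of $\mathrm{Max}\bigcup_y\mathrm{Min_w}f(X_0,y)$. Thus the comparisons of [20] and [23] hold with the same minimax value.

The weight in Theorem 3.1 cannot be prescribed in advance.

**Example 3.3.** Let $X_0=[-1,1]$, $S=\mathbb R^2_+$, $e=(1,1)$ and $f(x,y)=(-xy+2x,\,-xy-2x)$. Then
$$N=\{(|x|+2x,\,|x|-2x):x\in X_0\},\qquad D=\{(-y^2+2y,\,-y^2-2y):y\in X_0\}.$$
Adding coordinates shows that $v\le u$ forces $x=y=0$. This is a saddle point of $g_p(x,y)=x(2p_1-2p_2-y)$ only for $p=(\frac12,\frac12)$.

## 4. Ky Fan minimax inequalities for bilinear mappings: upper bounds

From now on $X_0=\Delta_n$, $S=\mathbb R^d_+$, $e=(1,\dots,1)$ and
$$f(x,y)=(x^TA_1y,\dots,x^TA_dy).$$
On a simplex, affine functions of $x$ alone or of $y$ alone also have this form. In particular, we may take $z=0$ in (II) and (III).

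**Definition 4.1.** The input consists of matrices $A_1,\dots,A_d$ with entries in $[-1,1]$ and a number $\varepsilon\in(0,1]$. The problems are to find the following rational points of $\Delta_n$.

- **(P1)** Points $x,y,x'$ with $f(x,y)\in\mathrm{Max_w}f(x,\Delta_n)$ and $f(x,y)\le f(x',x')+\varepsilon e$.
- **(P2)** A point $x$ with $f(x,\Delta_n)\cap S=\emptyset$ or $f(x,x)\ge-\varepsilon e$.
- **(P3)** A point $x'$ with $f(x',x')\notin-S$, or points $x,y$ with $f(x,y)\in\mathrm{Max_w}f(x,\Delta_n)$ and $f(x,y)\le\varepsilon e$.

A proposed solution can be checked by linear programming.

**Remark 4.2.** The mappings $F=f+\mathrm{conv}\{m^1,\dots,m^r\}$ are included. For $\omega\in\Delta_{nr}$, let $y(\omega)\in\Delta_n$ and $\lambda(\omega)\in\Delta_r$ be its marginals. The bilinear mapping
$$\tilde f(\omega,\omega')=f(y(\omega),y(\omega'))+\sum_l\lambda_l(\omega')m^l$$
satisfies $\tilde f(\omega,\Delta_{nr})=F(y(\omega),\Delta_n)$ and has the same diagonal set as $F$.

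Put
$$\eta=\frac1{\lceil8d/\varepsilon\rceil},\qquad\delta=\eta^2,\qquad\Lambda=\frac n\delta,\qquad B_\eta=\{p\in\Delta_d:p_k\ge\eta\ \ \forall k\}.$$
For $p\in B_\eta$, let $(x_p,y_p)$ be the unique saddle point of
$$h_p(x,y)=p\cdot f(x,y)+\delta|x|^2-\delta|y|^2.$$
Write $\varphi(p)=h_p(x_p,y_p)$, $v(p)=f(x_p,y_p)$ and $u(p)=f(y_p,y_p)$.

**Lemma 4.3.** *The pair $(x_p,y_p)$ is computable in polynomial time. For $p,q\in B_\eta$ and $x,y\in\Delta_n$,*
$$p\cdot f(x_p,y)-\delta\le p\cdot v(p)\le p\cdot f(x,y_p)+\delta,\tag{4}$$
$$\|x_p-x_q\|_1+\|y_p-y_q\|_1\le\Lambda\|p-q\|_1,\tag{5}$$
$$\varphi(q)\ge\varphi(p)+(q-p)\cdot v(p)-\Lambda\|q-p\|_1^2.\tag{6}$$

*Proof.* Let $A=\sum p_kA_k$. Minimize $b-a+2\delta(|x|^2+|y|^2)$ over $x,y\in\Delta_n$ and $a,b\in\mathbb R$, subject to $(Ay+2\delta x)_i\ge a$ and $(A^Tx-2\delta y)_i\le b$ for all $i$. The objective is the sum of the nonnegative numbers $x\cdot(Ay+2\delta x)-a$ and $b-y\cdot(A^Tx-2\delta y)$. It can vanish exactly when $(x,y)$ is the saddle point. So Theorem 2.5(i) applies.

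The saddle inequalities and $|x|,|y|\le1$ give (4).

Let $s$ be the left side of (5). By strong convexity and concavity, each of
$$h_p(x_q,y_p)-h_p(x_p,y_q)\qquad\text{and}\qquad h_q(x_p,y_q)-h_q(x_q,y_p)$$
is at least $\delta(|x_p-x_q|^2+|y_p-y_q|^2)\ge\delta s^2/(2n)$. Adding them gives
$$\delta s^2/n\le(p-q)\cdot\big(f(x_q,y_p)-f(x_p,y_q)\big)\le\|p-q\|_1\,s,$$
which is (5).

Finally, $\varphi(q)\ge h_q(x_q,y_p)\ge\varphi(p)+(q-p)\cdot f(x_q,y_p)$. Together with (5), this gives (6). □

Let $w=u-v$ for (P1), $w=u$ for (P2) and $w=-v$ for (P3). In each case $\|w\|_\infty\le2$, and $\|w(p)-w(q)\|_\infty\le3\Lambda\|p-q\|_1$ by (5). Call $p\in B_\eta$ *stationary* if
$$(q-p)\cdot w(p)\ge-\eta\qquad\forall q\in B_\eta.$$

**Lemma 4.4.** *For each of the three problems, a rational stationary weight yields a solution in polynomial time. In* (P1) *and* (P3), *this remains true with $\mathrm{Max}$ in place of $\mathrm{Max_w}$.*

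*Proof.* Testing with $q=\eta e+(1-d\eta)e^k$ gives $w_k(p)\ge p\cdot w(p)-(4d+1)\eta$. Hence
$$p\cdot w(p)\ge-2\delta\quad\Longrightarrow\quad w(p)\ge-(4d+2)\eta e\ge-(\varepsilon-\eta)e.\tag{7}$$

Let $y^+$ maximize $e\cdot f(x_p,y)$ over the $y\in\Delta_n$ with $f(x_p,y)\ge v(p)$. Then $v^+=f(x_p,y^+)$ belongs to $\mathrm{Max}f(x_p,\Delta_n)$. By (4), $p\cdot(v^+-v(p))\le\eta^2$. Since all $p_k\ge\eta$, it follows that $v^+\le v(p)+\eta e$. Inequality (4) also gives $p\cdot u(p)\ge p\cdot v(p)-\delta$.

For (P1), implication (7) now shows that $(x_p,y^+,y_p)$ is a solution.

For (P2), if $p\cdot v(p)<-\delta$, then $f(x_p,\Delta_n)\cap S=\emptyset$ by (4). Otherwise $p\cdot u(p)\ge-2\delta$, and $y_p$ is a solution by (7).

For (P3), if $u(p)\notin-S$, return $y_p$. Otherwise $p\cdot v(p)\le\delta$, and $(x_p,y^+)$ is a solution by (7). □

**Theorem 4.5.**

(i) *For $d\le2$, problems* (P1)–(P3) *are solvable in polynomial time.*

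(ii) *For each fixed $d$, they are solvable in time polynomial in the input length and $1/\varepsilon$.*

(iii) *With $d$ part of the input, they belong to PPAD.*

(iv) *With $d$ part of the input,* (P3) *belongs to PLS and is solvable in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* By Lemma 4.4 it suffices to find a stationary weight.

(i) For $d=1$ the only weight is stationary. For $d=2$, put $\chi=w_1-w_2$, so that $(q-p)\cdot w(p)=(q_1-p_1)\chi(p)$. If neither endpoint of $B_\eta$ is stationary, then $\chi$ has opposite signs at the endpoints. Bisection finds $p$ with $|\chi(p)|\le\eta$ in $O(\log(\Lambda/\eta))$ steps.

(ii) Let $\tau=\eta/(8d\Lambda)$ and $\mathcal G=B_\eta\cap\tau\mathbb Z^d$. Both $1$ and $\eta$ are multiples of $\tau$, so every point of $B_\eta$ is within $\ell_1$-distance $d\tau$ of $\mathcal G$. The function $p\mapsto\min_{q\in B_\eta}(q-p)\cdot w(p)$ is $8\Lambda$-Lipschitz, and it has a zero by Theorem 2.4. Hence $\mathcal G$ contains a stationary weight, which is found by enumeration.

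(iii) Let $\Psi(p)$ be the Euclidean projection of $p-w(p)$ onto $B_\eta$. The projection inequality gives
$$(q-p)\cdot w(p)\ge-(2+2\sqrt d)\,|\Psi(p)-p|\qquad\forall q\in B_\eta.$$
Apply Theorem 2.5(ii) with tolerance $\eta/(4d)$.

(iv) Here $w=-v$. Suppose that $p\in\mathcal G$ is not stationary, and let $k$ maximize $v_k(p)$. Then
$$\eta<\max_{q\in B_\eta}(q-p)\cdot v(p)=\sum_j(p_j-\eta)\big(v_k(p)-v_j(p)\big).$$
So some $j$ has $p_j>\eta$ and $v_k(p)-v_j(p)>\eta$. The point $q=p+\tau(e^k-e^j)$ lies in $\mathcal G$, and (6) gives
$$\varphi(q)-\varphi(p)\ge\tau\eta-4\Lambda\tau^2\ge\tau\eta/2.$$
Thus every local maximum of $\varphi$ on $\mathcal G$ with respect to such moves is stationary. This proves membership in PLS. Since $|\varphi|\le2$, the ascent ends within $8/(\tau\eta)$ steps. □

## 5. Ky Fan minimax inequalities for bilinear mappings: lower bounds

We pass through a linear program whose objective depends on its own solution.

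**Definition 5.1.** An instance of **(L$_r$)** consists of an integer matrix $C$ with $P=\{y\in\Delta_n:Cy=0\}\ne\emptyset$, a vector $\alpha\in\mathbb Q^n$, matrices $T,U\in\mathbb Q^{r\times n}$ and a number $\gamma\in(0,1]$. For $c\in\mathbb R^r$, put
$$\Phi(c,y)=\alpha\cdot y+c\cdot Ty,\qquad\psi(c)=\max_{y\in P}\Phi(c,y).$$
The task is to find $\omega\in P$ with $\Phi(U\omega,\omega)\ge\psi(U\omega)-\gamma$.

Any nonempty polytope given by rational inequalities can be put in the form $P$ in polynomial time. Make the variables nonnegative by translation, add slack variables, add one more variable to make the sum constant, and rescale. Affine functions on the polytope then become linear functions of $y$.

**Lemma 5.2.** *Problem* (L$_2$) *is PPAD-hard.*

*Proof.* Let $G$ be as in Theorem 2.5(iii). Using $\max\{a,b\}=a+\max\{0,b-a\}$ and eliminating the linear gates, write $G=(\bar z_{m-1},\bar z_m)$, where
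$$\bar z_i(t)=\max\{0,a_i(t,\bar z_1(t),\dots,\bar z_{i-1}(t))\},\qquad i=1,\dots,m,$$
and the $a_i$ are affine with coefficients of polynomial length. Let the integer $K\ge1$ bound the sum of the absolute values of the coefficients of each $a_i$, including the constant term. By induction, $\bar z_i$ is $K^i$-Lipschitz and $0\le\bar z_i\le K^i$ on $[0,1]^2$.

Fix an integer $k$, to be chosen later. Let $Q$ be the polytope of all $(t,s,z)$ with $t\in[0,1]^2$ such that, writing $s_{l,0}=t_l$,
$$0\le s_{l,j}\le2\min\{s_{l,j-1},1-s_{l,j-1}\}\qquad(l=1,2;\ j=1,\dots,k),$$
$$\max\{0,a_i(t,z_1,\dots,z_{i-1})\}\le z_i\le K^i\quad(i=1,\dots,m),\qquad z_{m-1},z_m\le1.$$
With $\theta=1/(4K+1)$, define the linear functions
$$\sigma(t,s)=\sum_{l=1}^2\Big(t_l-\sum_{j=1}^k4^{-j}s_{l,j}\Big),\qquad W(z)=\sum_{i=1}^m\theta^iz_i.$$

First, we show that
$$\sigma(t,s)\ge|t|^2\ \text{ on }Q,\qquad\min_s\sigma(t,s)\le|t|^2+4^{-k}\quad\forall t\in[0,1]^2.\tag{8}$$
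Let $\rho(a)=a(1-a)$. If $0\le b\le2\min\{a,1-a\}$, then $\rho(a)\ge(b+\rho(b))/4$, with equality for the largest such $b$. Iterating,
$$\rho(t_l)\ge\sum_{j=1}^k4^{-j}s_{l,j}+4^{-k}\rho(s_{l,k}),$$
with equality when each $s_{l,j}$ in turn is as large as possible. Since $0\le\rho\le1/4$ on $[0,1]$, this gives (8).

Second, we show that on $Q$
$$W(z)-W(\bar z(t))\ge\tfrac12\theta^m\|z-\bar z(t)\|_\infty.\tag{9}$$
Put $b=z-\bar z(t)$. The constraints give $b_i\ge-K\sum_{j<i}|b_j|$, so $|b_i|\le b_i+2K\sum_{j<i}|b_j|$. Multiply by $\theta^i$ and sum. Since $2K\theta/(1-\theta)=1/2$, we obtain
$$\sum_i\theta^i|b_i|\le W(b)+\tfrac12\sum_i\theta^i|b_i|,$$
and (9) follows. Note also that $W\circ\bar z$ is $1$-Lipschitz, because $\theta K<1/4$.

Now let $\kappa=2^{-k}$. Take the instance of (L$_2$) on $Q$ with
$$\Phi(c,(t,s,z))=2c\cdot t-\sigma(t,s)-\kappa W(z),\qquad U(t,s,z)=(z_{m-1},z_m),\qquad\gamma=\kappa^2.$$
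Let $(t,s,z)$ be a solution, and put $c=(z_{m-1},z_m)\in[0,1]^2$. By (8),
$$\Phi(c,(t,s,z))\le|c|^2-|c-t|^2-\kappa W(z),\qquad\psi(c)\ge|c|^2-\kappa^2-\kappa W(\bar z(c)).$$
Therefore
$$|c-t|^2+\kappa\big(W(z)-W(\bar z(t))\big)\le2\kappa^2+\kappa|c-t|.$$
By (9), this yields $|c-t|\le2\kappa$, and then $\|z-\bar z(t)\|_\infty\le8\kappa\theta^{-m}$. Hence
$$\|G(t)-t\|_\infty\le10\cdot2^{-k}\theta^{-m}.\tag{10}$$

It remains to round. The signs of the $a_i$ at $(t,\bar z(t))$ determine a closed polygon in $[0,1]^2$ that contains $t$ and on which $G$ is affine. Minimizing $\|G(t')-t'\|_\infty$ over this polygon is a linear program whose length is polynomial in that of the circuit. Its value is thus either $0$ or at least $2^{-\ell}$, for a polynomial bound $\ell$ independent of the signs. Choose $k$, polynomially bounded, so that the right side of (10) is less than $2^{-\ell}$. The linear program then returns a fixed point of $G$. □

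For $d\ge r+1$ and $c\in\mathbb R^r$, let $\iota(c)=(c_1,\dots,c_r,-\sum c_i,0,\dots,0)\in\mathbb R^d$. Its coordinates sum to zero. So, for $a\in\mathbb R$ and $\mu>0$,
$$ae+\mu\iota(c)\in S\quad\Longrightarrow\quad a\ge0\ \text{ and }\ \|c\|_1\le2da/\mu.\tag{11}$$
One vector inequality with $r+1$ criteria therefore enforces a scalar inequality and $r$ approximate equations.

In the next two lemmas, $H$ is an error bound constant as in Lemma 2.6. The number $L\ge1$ bounds the absolute values of the entries of $T$ and $U$ and of all $\Phi(Ue^i,e^j)$. Dividing $f$ and $\varepsilon$ by a common factor restores the normalization of Definition 4.1 without changing the solutions.

**Lemma 5.3.** *Given an instance of* (L$_r$) *and $d\ge r+1$, put $\varepsilon=\gamma/2$, $\mu=12L^2(d+H)/\gamma$ and*
$$g(x,y)=\Phi(Ux,y)-\mu^2\,Cx\cdot Cy,\qquad f(x,y)=g(x,y)e+\mu\iota(Ux).$$
*If $(x,y,x')$ solves* (P1), *then any point $\omega\in P$ nearest to $x'$ in the $\ell_1$-norm solves* (L$_r$).

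*Proof.* The set $f(x,\Delta_n)$ lies on a line parallel to $e$, so $y$ maximizes $g(x,\cdot)$. Since $C$ vanishes on $P$, we have $g(x,y)\ge\psi(Ux)$.

Put $a=g(x',x')+\varepsilon-g(x,y)$. Then $ae+\mu\iota(Ux'-Ux)\in S$, and by (11),
$$0\le a\le\Phi(Ux',x')-\psi(Ux)+\varepsilon-\mu^2|Cx'|^2\le3L-\mu^2|Cx'|^2.$$
Using (11) again, we conclude that
$$|Cx'|\le2L/\mu,\qquad\|Ux-Ux'\|_1\le6dL/\mu,\qquad\psi(Ux)\le\Phi(Ux',x')+\varepsilon.$$
The function $\psi$ is $L$-Lipschitz in the $\ell_1$-norm, so
$$\psi(Ux')-\Phi(Ux',x')\le\varepsilon+6dL^2/\mu.$$
The left side is a $3L$-Lipschitz function of $x'\in\Delta_n$, and $\|\omega-x'\|_1\le2LH/\mu$. Hence
$$\psi(U\omega)-\Phi(U\omega,\omega)\le\varepsilon+6L^2(d+H)/\mu=\gamma.\qquad\square$$

**Lemma 5.4.** *For $d\ge3$, problem* (L$_2$) *reduces in polynomial time to* (P2).

*Proof.* Let $L'$ bound all $|\Phi(c,e^j)|$ for $\|c\|_\infty\le2L$. For such $c$, Lemma 2.6 and linear programming duality give
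$$\psi(c)=\max_{y\in\Delta_n}\big(\Phi(c,y)-L'H\|Cy\|_1\big)=\min_{\|\lambda\|_\infty\le L'H}\ \max_j\big(\Phi(c,e^j)+\lambda\cdot Ce^j\big).$$
Consider the polytope of all $(\omega,c,\lambda,b)$ with
$$\omega\in P,\quad\|c\|_\infty\le2L,\quad\|\lambda\|_\infty\le L'H,\quad\Phi(c,e^j)+\lambda\cdot Ce^j\le b\le L'\quad\forall j.$$
On it we have $b\ge\psi(c)$. For each admissible $c$, it contains a point with $b=\psi(c)=\Phi(c,\omega)$.

Represent this polytope as $P'=\{y\in\Delta_{n'}:C'y=0\}$, taking $\omega/2$ as the first $n$ coordinates and scaling the remaining ones to total mass $1/2$. The variables become linear functions $\omega_y,c_y,b_y$ of $y$. For every $x\in\Delta_{n'}$, whether or not it lies in $P'$, we have $\|\omega_x\|_1\le2$ and so $\|U\omega_x\|_\infty\le2L$. Put $\varepsilon=\gamma/2$ and
$$f(x,y)=\big(\Phi(U\omega_x,\omega_y)-b_y-\mu^2\,C'x\cdot C'y\big)e+\mu\iota(c_y-U\omega_x).$$

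For every $x$ there is $y\in P'$ with $c_y=U\omega_x$ and $b_y=\Phi(c_y,\omega_y)$, and then $f(x,y)=0$. A solution $x$ of (P2) must therefore satisfy $f(x,x)\ge-\varepsilon e$. By (11),
$$\Phi(U\omega_x,\omega_x)\ge b_x-\varepsilon,\qquad|C'x|=O(1/\mu),\qquad\|c_x-U\omega_x\|_1=O(1/\mu).$$
Let $y\in P'$ be nearest to $x$ in the $\ell_1$-norm. Then $\|x-y\|_1=O(1/\mu)$ by Lemma 2.6. Since $b_y\ge\psi(c_y)$,
$$\Phi(U\omega_y,\omega_y)\ge\psi(c_y)-\varepsilon-O(1/\mu)\ge\psi(U\omega_y)-\varepsilon-O(1/\mu).$$
The implied constants come from Lemma 2.6 and from the coefficients of explicit linear and quadratic forms. They do not depend on $\mu$ and are computable in polynomial time. So $\omega_y$ solves (L$_2$) for a suitable $\mu$ of polynomial length. □

**Theorem 5.5.**

(i) *For every fixed $d\ge3$, problems* (P1) *and* (P2) *are PPAD-complete. For* (P1) *this holds even when all differences $f_k-f_l$ are independent of $y$.*

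(ii) *With $d$ part of the input,* (P1) *is PPAD-complete even when $1/\varepsilon$ is polynomially bounded.*

*Proof.* Membership is Theorem 4.5(iii). Nearest points in the $\ell_1$-norm are found by linear programming, so Lemmas 5.2–5.4 give (i).

For (ii), take an $m\times m$ bimatrix game $(A,A')$ with payoffs in $[0,1]$. Write points of $\mathbb R^{2m}$ as $y=(y^1,y^2)$. Consider (L$_{2m}$) with $U$ the identity and
$$Cy=\sum_iy^1_i-\sum_iy^2_i,\qquad\Phi(c,y)=y^1\cdot Ac^2+c^1\cdot A'y^2,\qquad\gamma=\frac1{4m}.$$
A solution $\omega$ gives the $1/m$-approximate equilibrium $(2\omega^1,2\omega^2)$. We may take $L=H=1$ and $d=2m+1$ in Lemma 5.3. Then $\mu$ is polynomially bounded, and so is $1/\varepsilon$ after normalization. Apply Theorem 2.5(iv). □

**Remark 5.6.** The mapping of Lemma 5.3 is affine in $y$, and each $f(x,\Delta_n)$ is totally ordered. So the hardness of (P1) persists under proper $S$-quasiconcavity, the stronger of the two concavity assumptions in [23].

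**Remark 5.7.** The proof of Lemma 5.3 is valid for real data. It shows directly that (I) for bilinear mappings with $d$ criteria implies Brouwer's theorem in dimension $d-1$, the dimension used in Theorem 3.1.

Indeed, let $G$ be a continuous self-map of $[0,1]^{d-1}$, and let $c^1,\dots,c^n$ be a $\sqrt\gamma$-net of the cube. Take $C=0$, $\alpha_j=-|c^j|^2$, $Te^j=2c^j$ and $Ue^j=G(c^j)$. Statement (I) and Lemma 5.3 give $\omega\in\Delta_n$ such that $c=\sum\omega_jG(c^j)$ satisfies
$$\sum_j\omega_j|c-c^j|^2\le2\gamma.$$
By uniform continuity, $|G(c)-c|\to0$ as $\gamma\to0$. Compactness then gives a fixed point.

**Remark 5.8.** By Theorem 4.5(iv), problem (P3) is not PPAD-hard unless $\mathrm{PPAD}\subset\mathrm{PLS}$. Barring that inclusion, the two principles (II) and (III) have different computational strength for bilinear mappings with at least three criteria. We have not determined whether (P3) is CLS-complete.
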